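# Symmetry-quotient Flatness Is a Nuclear Norm: Flat Deep ReLU Networks Are Multi-index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the flatness of a bias-free ReLU network says about the function it computes, at every depth $L\ge3$. We remove all function-preserving symmetries by minimizing the Hessian trace over all networks that approximate a given function, and we prove an exact variational formula for the result. For Gaussian inputs, this quotient flatness is equivalent to a power of the nuclear norm of the input gradient, up to an absolute constant and the size of the outputs. Consequently, a network that is flat on the input distribution is close to a function of a few linear projections, whatever its widths and weight norms. We derive a generalization bound that needs neither a covering condition nor local affinity. Flat functions are learnable from a number of samples linear in the dimension, and lower bounds show that the dependence on dimension and the exponential dependence on accuracy are both necessary.

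## 1 Introduction

Flat minima have long been expected to describe simple functions [7], and linear stability explains why stochastic gradient descent (SGD) prefers them. Ma and Ying [9] turned this expectation into a chain of implications from stability to flatness, input smoothness, and generalization. Miyagawa [10] rebuilt the chain on the quotient by function-preserving symmetries. For deep networks, two gaps remain.

The first gap is that flatness does not control smoothness by itself. The bounds in [9, 10] multiply it by the norm of the first layer, and [10] also uses a gauge-comparison constant. Stability is not shown to bound either factor.

The second gap is dimension. The smoothness obtained is the mean squared input gradient, and it is converted into generalization by covering the input distribution with small balls around the training points. For Gaussian inputs this takes exponentially many samples. We therefore ask: *Which property of the function does the flatness of a deep network measure, and is that property strong enough to overcome the curse of dimensionality?*

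We answer both parts for ReLU networks without biases. For standard Gaussian inputs in $\mathbb R^d$, the property is
$$N(f)=\operatorname{Tr}\big(\mathbb E\,\nabla f\,\nabla f^\top\big)^{1/2},$$
the nuclear norm of the input gradient. For outputs of unit size, the least flatness with which depth-$L$ networks can approximate $f$ is
$$\mathrm{Flat}^Q_L(f)\asymp L\,\big(d\,N(f)^2\big)^{1/L}\qquad (L\ge3).$$
The lower bound holds because the curvature in the upper layers controls the Frobenius norm of the first layer. The upper bound comes from an exact formula, valid for general input densities, in which all layers but the first are eliminated.

A bound on the nuclear norm forces the gradient to concentrate in a few directions, which a bound on the mean squared gradient does not. We deduce that flat networks are close to multi-index models, and that their test error can be estimated uniformly from a nearly linear number of samples. The resulting chain is
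$$\text{linear stability}\Rightarrow\text{quotient flatness}\Leftrightarrow\text{small nuclear norm}\Rightarrow\text{multi-index structure}\Rightarrow\text{generalization}.$$
The smoothness bound applies on the training set as well as on the population. The last two implications use flatness on the population, which is the quantity constrained by one-pass SGD and which does not involve labels.

## 2 Related Work

### 2.1 Flatness, Input Smoothness, and Generalization

For two-layer ReLU networks, stability bounds a weighted variation norm [11, 12], and [12] points out that the deep bound of [9] depends on a possibly large first-layer norm. Wu and Su [20] showed that the Hessian trace of a bias-free two-layer network is equivalent to a weighted parameter norm, which gives generalization in high dimension. With biases, flat two-layer interpolators can memorize [19, 8]. For linear networks, flatness approximates the nuclear norm of the end-to-end matrix [4, 6]. To our knowledge, the literature contains no two-sided description for nonlinear networks of arbitrary depth.

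We use two ideas from these works. The layerwise Cauchy–Schwarz argument behind Prop. 1, and the use of separate chains of units to attain equality, come from the analysis of memorizing networks in [19]. The observation that activations reveal the norm of a bias-free first layer underlies [20].

### 2.2 Symmetry, Representation Costs, and Multi-index Structure

Dinh et al. [5] showed that flatness depends on the parametrization. Our way of removing this dependence follows the definition of representation cost for weight decay [13]. Schatten norms of the gradient appear in [14], where they bound the weight-decay cost of shallow ReLU networks with extra linear layers. The gradient outer product also governs active subspaces [3] and has been proposed as a mechanism of feature learning [15].

Vardhan et al. [17] assume a multi-index target and study its flattest interpolators among shallow homogeneous networks. Here the multi-index structure is a conclusion. Transferring a bound from a simplified predictor to the original one through their $L^2$ distance is a device from compression bounds [16].

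## 3 Preliminaries

Let $d\ge2$, $L\ge3$, and $\sigma(t)=\max(t,0)$. A network $\theta=(W_1,\dots,W_L)$, of arbitrary finite widths, computes
$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1})\quad(1\le l<L),\qquad f_\theta(x)=W_Lh_{L-1}\in\mathbb R .$$
Its function lies in the space $\mathcal H$ of Lipschitz, positively 1-homogeneous functions on $\mathbb R^d$. We write $\nabla f$ for the input gradient. Derivatives of networks use the convention $\sigma'(0)=0$.

Expectations are over $x\sim P$, where $P$ has a finite second moment, and $\|f\|_2$ is the $L^2(P)$ norm. The flatness of $\theta$ is
$$\mathrm{Flat}(\theta)=\mathbb E\|\nabla_\theta f_\theta(x)\|^2 .$$
This is the trace of the Gauss–Newton matrix of the square loss. It equals the Hessian trace at a smooth interpolating solution.

**Definition 1 (Quotient flatness of a function).** For $f\in\mathcal H$,
$$\mathrm{Flat}^Q_L(f)=\lim_{\varepsilon\downarrow0}\ \inf\{\mathrm{Flat}(\theta):\ \theta\text{ has depth }L,\ \|f_\theta-f\|_2\le\varepsilon\}.$$

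This quantity is invariant under every function-preserving transformation, including changes of width. The quotient flatness of [10] equals $\mathrm{Flat}(\theta)$ when the quotient metric is the Euclidean one on the normal space of the orbit at a representative $\theta$. Since $\mathrm{Flat}^Q_L(f_\theta)\le\mathrm{Flat}(\theta)$, a guarantee in terms of $\mathrm{Flat}_L^Q$ holds for every such choice of gauge.

We measure input smoothness and output size by
$$G(f)=\mathbb E\Big[\frac{\|x\|^2}{d}\nabla f\nabla f^\top\Big],\qquad N(f)=\operatorname{Tr}G(f)^{1/2},\qquad \gamma(f)=\max\{\gamma: P(|f|\ge\gamma)\ge\tfrac45\}.$$
For $P=\mathcal N(0,I_d)$ the weight $\|x\|^2/d$ can be dropped, because $\nabla f$ is independent of $\|x\|$.

For a matrix $W$ with rows $w_j\in\mathbb R^d$, put $A_W(x)=\sum_j\mathbf 1[w_j\cdot x>0]\,w_jw_j^\top$. Define
$$a(f,W)=\mathbb E\big[\|x\|^2\,\nabla f^\top A_W(x)^{-1}\nabla f\big],\qquad b(f,W)=\mathbb E\big[\big(\|\sigma(Wx)\|^2|f|^{2L-4}\big)^{1/(L-1)}\big],$$
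$$J_L(f,W)=a(f,W)+(L-1)\,b(f,W).$$
Here $v^\top A^{-1}v$ means $v^\top A^+v$ if $v$ is in the range of $A$, and $\infty$ otherwise.

**Proposition 1 (Elimination of the upper layers).** *Every network satisfies $\mathrm{Flat}(\theta)\ge J_L(f_\theta,W_1)$.* See Appendix A.1.

## 4 Quotient Flatness Is a Nuclear Norm

Call $P$ *spread* if $P(u\cdot x\ge\frac18)\ge\frac25$ for every unit vector $u$. The standard Gaussian is spread, with this probability exceeding $0.45$. By the VC inequality for half-spaces, the empirical distribution of $n\ge C(d+t)$ Gaussian samples is spread with probability at least $1-e^{-t}$.

**Theorem 1 (Flatness alone implies input smoothness).** *If $P$ is spread, every depth-$L$ network with $\gamma(f_\theta)>0$ satisfies*
$$N(f_\theta)\le\frac{(12\,\mathrm{Flat}(\theta)/L)^{L/2}}{\sqrt d\ \gamma(f_\theta)^{L-2}} .$$
See Appendix A.2.

At an interpolating solution on a training set, $\gamma$ is a quantile of the absolute labels. Thus the bound contains no weight norm and no gauge constant. It also controls more than the mean squared gradient: $N^2\ge\operatorname{Tr}G$, and the ratio can be as large as $d$.

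### 4.1 Exact Formula and Converse Bound

Our main structural result is that Prop. 1 loses nothing.

**Theorem 2 (Exact formula for quotient flatness).** *Let $P$ have a continuous positive density. Let $f\in\mathcal H$ not vanish identically on any half-space $\{u\cdot x>0\}$. Then, for every $L\ge3$,*
$$\mathrm{Flat}^Q_L(f)=\inf_W J_L(f,W),$$
*where $W$ ranges over all matrices with $d$ columns.* See Appendix A.3.

Only the values and first derivatives of $f$ enter the formula. In particular, kinks and the number of linear pieces carry no separate cost, in contrast to depth two.

**Theorem 3 (Quotient flatness is equivalent to the nuclear norm).** *Let $P=\mathcal N(0,I_d)$, and let $f\in\mathcal H$ have $\gamma(f)>0$. Then, for every $L\ge3$,*
$$\frac L{12}\Big(d\,N(f)^2\,\gamma(f)^{2L-4}\Big)^{1/L}\ \le\ \mathrm{Flat}^Q_L(f)\ \le\ L\Big(d\,N(f)^2\,\|f\|_2^{2L-4}\Big)^{1/L}.$$
See Appendix A.4.

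For an example, write $x^j$ for the coordinates of $x$ and let $d$ be even. The functions $x^1$ and $d^{-1/2}\sum_j(-1)^j|x^j|$ both have outputs of unit size and satisfy $\|\nabla f\|=1$ almost everywhere. Their nuclear norms are $1$ and $\sqrt d$, so their quotient flatness is of order $Ld^{1/L}$ and $Ld^{2/L}$, respectively. The smoothness measures of [9, 10] cannot tell them apart.

We define the *normalized flatness* by
$$K_L(f)=\frac{(12\,\mathrm{Flat}^Q_L(f)/L)^{L/2}}{\sqrt d\ \gamma(f)^{L-2}},$$
with $K_L(f)=\infty$ if $\gamma(f)=0$. Thm. 3 then reads
$$N(f)\le K_L(f)\le12^{L/2}\big(\|f\|_2/\gamma(f)\big)^{L-2}N(f).\tag{1}$$

### 4.2 Linear Stability and Nuclear-norm Bound

Draw $x_1,\dots,x_B$ independently from $P$, and let $H=\frac1B\sum_i\nabla_\theta f_\theta(x_i)\nabla_\theta f_\theta(x_i)^\top$. Following [10], call $\theta$ *stable* at learning rate $\eta$ if $\mathbb E(I-\eta H)^2\preceq I$. As shown there, taking traces gives
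$$2\,\mathrm{Flat}(\theta)\ge\eta\,\mathbb E\operatorname{Tr}H^2\ge\eta\,\mathrm{Flat}(\theta)^2/B,$$
so $\mathrm{Flat}(\theta)\le2B/\eta$. Substituting this bound gives the following.

**Corollary 1 (Stability implies a nuclear-norm bound).** *Let $P$ be spread, and let $\theta$ be stable at $\eta=\bar\eta B/(Ld^{1/L})$. Then both $N(f_\theta)$ and $K_L(f_\theta)$ are at most $(24/\bar\eta)^{L/2}\gamma(f_\theta)^{-(L-2)}$.*

For Gaussian inputs, expanding $f=x\cdot\nabla f$ in the eigenbasis of $G$ gives $N(f)\ge\mathbb E|f|$. Hence a network with $\gamma\ge1$ can be stable only if $\bar\eta$ is below an absolute constant. At any fixed fraction of this ceiling, Cor. 1 is independent of dimension and width.

## 5 Quotient Flatness Implies Multi-index Structure

From now on $P=\mathcal N(0,I_d)$. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $G(f)$, in order of decreasing eigenvalue. Let $\mathrm{He}_\nu$, for $\nu\in\mathbb N_0^d$, be the orthonormal Hermite polynomials in the coordinates $v_j\cdot x$. Give $\nu$ the weight $w(\nu)=\sum_jj\nu_j$.

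**Theorem 4 (Flat functions are multi-index models).** *Let $f\in\mathcal H$, let $k\ge1$ be an integer, and let $\Pi_kf$ be the projection of $f$ onto the span of $\{\mathrm{He}_\nu:w(\nu)\le k\}$. Then*
$$\|f-\Pi_kf\|_2\le K_L(f)/\sqrt k .$$
*The polynomial $\Pi_kf$ depends only on the projections $v_j\cdot x$ with $j\le k$, has degree at most $k$, and has at most $e^{3\sqrt k}$ Hermite coefficients.* See Appendix A.5.

Thus $\lceil K_L^2/\varepsilon^2\rceil$ linear features describe the network to accuracy $\varepsilon$, with no assumption on the target. Conversely, if a target is far from every function of few projections, no stable network with outputs of unit size approximates it at a large learning rate.

## 6 Quotient Flatness Implies Generalization without Local Covering

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)$, where $x$ is Gaussian and $|y|\le M$. The labels are otherwise arbitrary. Write $\bar f$ for $f$ clipped to $[-M,M]$, and $\mathcal E(f)=\mathbb E(\bar f(x)-y)^2$.

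We replace Euclidean balls by Gaussian neighborhoods that are long in the directions $f$ uses least. For an integer $k\ge1$, let $\rho_j=\max(1-j/k,0)$ and
$$f^{(k)}(x)=\mathbb E_{g\sim\mathcal N(0,I_d)}\ \bar f\Big(\sum_j\big(\rho_j\,v_j\cdot x+\sqrt{1-\rho_j^2}\,g^j\big)v_j\Big).$$
The *smoothed training error* is $\widehat{\mathcal E}_k(f)=\frac1n\sum_i(f^{(k)}(x_i)-y_i)^2$.

**Theorem 5 (Generalization without covering).** *Fix $k\ge1$, $n\ge2$, and $t\ge1$. With probability at least $1-2e^{-t}$, simultaneously for all $f\in\mathcal H$ and all $L\ge3$,*
$$\Big|\sqrt{\mathcal E(f)}-\sqrt{\widehat{\mathcal E}_k(f)}\Big|\le\frac{K_L(f)}{\sqrt k}+CM\Big(\frac{dk\log n+e^k+t}{n}\Big)^{1/4},$$
*where $C$ is an absolute constant.* See Appendix A.6.

The bound concerns the test error of the original, unsmoothed network. With $k=\lfloor\frac12\log n\rfloor$ and bounded $K_L$, it tends to zero whenever $n/(d\log^2n)\to\infty$. For stable networks, Cor. 1 bounds $K_L$ in terms of the learning rate and batch size.

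Finally, we quantify how much can be learned from flatness alone. Let $n^\star$ be the least sample size for which some learner $\hat f$ guarantees
$$\big(\mathbb E\,\mathcal E(\hat f)\big)^{1/2}\le\inf_{K_L(f)\le K}\mathcal E(f)^{1/2}+\varepsilon$$
for every distribution of $(x,y)$ as above.

**Theorem 6 (Sample complexity of flat functions).** *With $k=\lceil4K^2/\varepsilon^2\rceil$ and $\varepsilon\le M$,*
$$n^\star\le C\,(M/\varepsilon)^4\,\big(dk+e^{6K/\varepsilon}\big)\log(k+1).$$
*Conversely, for each $L\ge3$ there is $c_L>0$ such that, if $M\ge6$, $K\ge1/c_L$, and $\varepsilon\le c_L$, then*
$$n^\star\ge c_L\big(d+e^{c_L\min(d,\,K/\varepsilon)}\big).$$
*The lower bound holds even for noiseless labels.* See Appendix A.7.

At fixed depth, the dimension thus enters linearly, and $K/\varepsilon$ takes its place in the exponent.

## 7 Limitations

First, the proofs use the absence of biases and a positive output quantile $\gamma$, and Thms. 3–6 assume Gaussian inputs. Second, the networks constructed for Thm. 2 are very wide and approximate $f$ without necessarily equaling it. We do not claim that SGD finds them, or that the learner in Thm. 6 is efficient.

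Third, Thm. 5 uses population flatness, and its smoothed training error cannot be replaced by the plain one. To see this for $d\ge4$, rotate a training input onto the positive first axis. Attach a chain (Appendix A.3) to $x^1-r^{-1}\sum_{j\ge2}|x^j|$, computed from extra first-layer units of small fixed norm. The chain can correct the label of that input. It is active with probability $O(r^{d-1})$, and there its gradient is $O(\|x\|/r)$. Letting $r\to0$, any network can be made to interpolate arbitrary labels at arbitrarily small cost in population flatness.

## A Proofs

### A.1 Proof of Prop. 1

Let $\delta_l$ be the derivative of $f=f_\theta$ with respect to the pre-activations of layer $l$, so that $\delta_L=1$. Then
$$\|\nabla_\theta f\|^2=\sum_{l=1}^L\|\delta_l\|^2\|h_{l-1}\|^2.\tag{2}$$
For $l<L$, the vector $\delta_l$ is supported on the active units, and $\delta_l\cdot h_l=f$ because there are no biases. The product of the terms $l=2,\dots,L$ in (2) is therefore
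$$\|h_1\|^2\prod_{l=2}^{L-1}\|\delta_l\|^2\|h_l\|^2\ge\|h_1\|^2|f|^{2L-4}.$$
By the AM–GM inequality, their sum has expectation at least $(L-1)b(f,W_1)$.

Let $D$ be the diagonal activation mask of the first layer. Then $\nabla f=(DW_1)^\top\delta_1$ and $A_{W_1}=(DW_1)^\top DW_1$. The least-norm solution of this linear system has squared norm $\nabla f^\top A_{W_1}^{-1}\nabla f$. Hence the term $l=1$ has expectation at least $a(f,W_1)$. ∎

### A.2 Proof of Thm. 1

**Lemma 1.** *Suppose $P(u\cdot x\ge\kappa,\ |f|\ge\gamma)\ge p$ for every unit $u$, where $\kappa,\gamma>0$. Then*
$$b(f,W)\ge p\,\big(\kappa^2\|W\|_F^2\,\gamma^{2L-4}\big)^{1/(L-1)}.$$

*Proof.* Assume $W\neq0$, and let
$$\chi(x)=\|W\|_F^{-2}\sum_j\|w_j\|^2\,\mathbf 1[w_j\cdot x\ge\kappa\|w_j\|]\in[0,1].$$
Then $\|\sigma(Wx)\|^2\ge\kappa^2\|W\|_F^2\chi$. Moreover $\chi^{1/(L-1)}\ge\chi$ and $\mathbb E[\chi\mathbf 1_{|f|\ge\gamma}]\ge p$. ∎

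Take any pair $(f,W)$ with $J=J_L(f,W)<\infty$ and $\gamma=\gamma(f)>0$. Since $P$ is spread, Lemma 1 applies with $\kappa=1/8$ and $p=1/5$. AM–GM gives $ab^{L-1}\le(J/L)^L$. Since $64\cdot5^{L-1}\le12^L$ for $L\ge3$, we obtain
$$a\,\|W\|_F^2\,\gamma^{2L-4}\le(12J/L)^L.$$

Write $\nabla f=W^\top\delta$ with $\|\delta\|^2=\nabla f^\top A_W^{-1}\nabla f$. Then $G=W^\top\Sigma W$, where $\Sigma=\mathbb E[\|x\|^2\delta\delta^\top]/d$ has trace $a/d$. Thus $N(f)$ is the nuclear norm of $\Sigma^{1/2}W$, which is at most $\|\Sigma^{1/2}\|_F\|W\|_F$. It follows that
$$d\,N(f)^2\,\gamma(f)^{2L-4}\le\big(12J_L(f,W)/L\big)^L.\tag{3}$$
Apply this with $(f_\theta,W_1)$ and use Prop. 1. ∎

### A.3 Proof of Thm. 2

Let $W^\kappa$ be $W$ with the rows $\pm\kappa e_1,\dots,\pm\kappa e_d$ appended. Then $A_{W^\kappa}=A_W+\kappa^2I$ almost everywhere. This operation does not increase $a$. It increases $b$ by $O(\kappa^{2/(L-1)})$, uniformly in $W$.

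**Lower bound.** Let $f_n=f_{\theta_n}\to f$ in $L^2(P)$ with $\mathrm{Flat}(\theta_n)\to F<\infty$. Write $W_n$ for the first layers and $A_n=A_{W_n}$. We pass to subsequences freely, and assume $f_n\to f$ almost everywhere.

By the hypothesis on $f$ and compactness of the sphere, there is $c>0$ such that $P(u\cdot x\ge c,|f|\ge2c)\ge2c$ for every unit $u$. For large $n$, Lemma 1 therefore applies to $f_n$ with all three constants equal to $c$. By Prop. 1, $\|W_n\|_F$ is bounded.

Put mass $\|w\|^2$ at $w/\|w\|$ for each nonzero row $w$ of $W_n$. These measures have bounded mass, so they converge weakly to a measure $\mu$ on the sphere. By Fubini's theorem, $\mu(x^\perp)=0$ for almost every $x$. For such $x$,
$$A_n(x)\to A(x):=\int\mathbf 1[u\cdot x>0]\,uu^\top d\mu(u),$$
and the matrices $A_n(x)$ are uniformly bounded.

The gradients $\nabla f_n=W_n^\top\delta_1$ are bounded in $L^2(\|x\|^2dP)$. Their weak limit is $\nabla f$, because positivity of the density gives $f_n\to f$ locally in Lebesgue $L^2$. With the bounded field $\psi=(A+\kappa^2I)^{-1}\nabla f$,
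$$\liminf a(f_n,W_n)\ge\lim\mathbb E\big[\|x\|^2(2\psi\cdot\nabla f_n-\psi^\top A_n\psi)\big]\ge\mathbb E\big[\|x\|^2\,\psi\cdot\nabla f\big]=\lim a(f,W_n^\kappa).$$
Since $\|\sigma(W_nx)\|^2=x^\top A_nx$, Fatou's lemma and dominated convergence give
$$\liminf b(f_n,W_n)\ge\lim b(f,W_n^\kappa)-O(\kappa^{2/(L-1)}).$$
Apply Prop. 1 and let $\kappa\to0$. This yields $F\ge\inf_WJ_L(f,W)$.

**Upper bound.** Fix $W$. After deleting zero rows and replacing $W$ by $W^\kappa$, we may assume $A_W\succeq\kappa^2I$ almost everywhere. We construct networks whose functions tend to $f$ and whose flatness tends to $J_L(f,W)$.

The networks consist of a first layer followed by parallel chains. A *chain* is specified by a functional $\zeta=v\cdot h_1$, amplitudes $c_2,\dots,c_{L-1}>0$, and an output weight $\omega$. It has one unit in each layer $l=2,\dots,L-1$, with value $c_l\sigma(\zeta)$, and each of these units after the first is fed only by its predecessor. A chain adds

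- $\omega\sigma(\zeta)$ to the output;
- $c_l^2\sigma(\zeta)^2$ to $\|h_l\|^2$ and $(\omega/c_l)^2\mathbf 1[\zeta>0]$ to $\|\delta_l\|^2$, for $2\le l<L$;
- $\omega\mathbf 1[\zeta>0]Dv$ to $\delta_1$.

*Step 1: equality in the upper layers.* For $x\neq0$ and $1\le l\le L$, put
$$\alpha_l=\|\sigma(Wx)\|^{\frac{L-l}{L-1}}|f|^{\frac{l-1}{L-1}},\qquad\beta_l=\big(|f|/\|\sigma(Wx)\|\big)^{\frac{L-l}{L-1}}.$$
These functions are continuous, with $\alpha_1=\|\sigma(Wx)\|$, $\beta_L=1$, and $\alpha_l\beta_l=|f|$. Moreover,
$$\beta_l^2\alpha_{l-1}^2=\big(\|\sigma(Wx)\|^2|f|^{2L-4}\big)^{1/(L-1)}\qquad(2\le l\le L).\tag{4}$$

For small $r>0$, define
$$\zeta(x)=x^1-r^{-2}\sum_{j\ge2}\big[\sigma(x^j-rx^1)+\sigma(-x^j-rx^1)\big].$$
Then $\zeta\le x^1$, with equality on the cone $\{\max_{j\ge2}|x^j|\le rx^1\}$. Also, $\zeta>0$ only inside the cone obtained by replacing $r$ with $r+r^2$. The ratio of the spherical measures of these two cones tends to one.

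Let $p$ be the normalized spherical measure of $\{\zeta>0\}$. Draw independent Haar orthogonal matrices $R_1,\dots,R_m$, and set $u_i=R_ie_1$ and $\zeta_i(x)=\zeta(R_i^\top x)$. For each $i$ with $f(u_i)\ne0$, use a chain on $\zeta_i$ with $\omega=f(u_i)/(mp)$ and $c_l=\alpha_l(u_i)/\sqrt{mp}$. Whichever first layer computes the $\zeta_i$, the output $g$ and the layers $2\le l<L$ satisfy
$$g=\sum_i\frac{f(u_i)\sigma(\zeta_i)}{mp},\qquad\|h_l\|^2=\sum_i\frac{\alpha_l(u_i)^2\sigma(\zeta_i)^2}{mp},\qquad\|\delta_l\|^2=\sum_i\frac{\beta_l(u_i)^2\mathbf 1[\zeta_i>0]}{mp}.$$
For unit $x$, the event $\zeta_i(x)>0$ has probability $p$. Conditional on it, $\|u_i-x\|=O(r)$, and $\sigma(\zeta_i(x))\in[0,1]$ tends to one in probability as $r\to0$. So the means of these three sums converge, uniformly on the sphere, to $f$, $\alpha_l^2$, and $\beta_l^2$.

We also need convergence of gradients. The mean of $g$ is $S_rf$, where
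$$S_r\phi(x)=p^{-1}\mathbb E_R[\phi(Re_1)\sigma(\zeta(R^\top x))].$$
On the sphere, $S_r$ is a contraction in $L^1$ and in $L^\infty$. It converges to the identity on continuous functions, and hence strongly in $L^1$. It commutes with rotations, and hence with the derivatives $x^i\partial_j-x^j\partial_i$ of Lipschitz functions. These derivatives and homogeneity determine the gradient. Thus $\nabla S_rf\to\nabla f$ boundedly and in measure.

For fixed $r$, the three sums and $\nabla g$ are averages of independent terms that are bounded on the sphere, and the mean of $\nabla g$ is $\nabla S_rf$. Apply the law of large numbers, Fubini's theorem, dominated convergence, and (4). Choosing first $r$ small and then $m$ large, we obtain a realization with $g$ arbitrarily close to $f$ in $L^2(P)$ and with
$$a(g,W)+\mathbb E\Big[\|\delta_2\|^2\|\sigma(Wx)\|^2+\sum_{l=3}^L\|\delta_l\|^2\|h_{l-1}\|^2\Big]\tag{5}$$
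arbitrarily close to $J_L(f,W)$. Fix this realization.

*Step 2: the first layer.* Let $\widetilde W$ consist of the rows of $W$ together with auxiliary rows $\pm sw$. Here $w$ runs over the rows of $W$, the linear forms in the definitions of the $\zeta_i$, and the gradients of all linear pieces of the $\zeta_i$. These gradients are nonzero, since the derivative of $\zeta$ in $x^1$ is at least one.

Each $\zeta_i$ is now a linear functional of $h_1=\sigma(\widetilde Wx)$. Also $\|h_1\|^2=\|\sigma(Wx)\|^2+O(s^2)\|x\|^2$. Fix $s$ so small that the terms $l\ge2$ of (2) are arbitrarily close in expectation to those in (5). The vector $\delta_1$ may be very large, and it remains to correct it.

*Step 3: equality in the first layer.* The hyperplanes normal to the rows of $\widetilde W$ divide space into finitely many open cones. On each cone $\Omega$, every $\zeta_i$ is linear and has constant sign. Hence $\delta_1$, $\nabla g$, and $A_W$ are constant there.

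Let $\delta_\Omega^\star$ be the least-norm solution of $\widetilde W^\top\delta=\nabla g$ supported on the active rows of $W$. Its squared norm is $\nabla g^\top A_W^{-1}\nabla g$. The difference $\xi_\Omega=\delta^\star_\Omega-\delta_1|_\Omega$ is supported on the units active on $\Omega$, and $\widetilde W^\top\xi_\Omega=0$.

Let $m_\Omega(x)$ be the sum of the values at $x$ of the first-layer units that are inactive on $\Omega$. Every row of $\widetilde W$ has a negative multiple among the rows. So $m_\Omega$ vanishes on $\Omega$ and is positive on every other cone. Using $\sigma(z)=z+\sigma(-z)$ and $\widetilde W^\top\xi_\Omega=0$, we also get
$$|\xi_\Omega\cdot h_1(x)|=\Big|\sum_j\xi_{\Omega,j}\,\sigma(-\tilde w_j\cdot x)\Big|\le\Lambda\,m_\Omega(x)\quad\text{for all }x,$$
for some constant $\Lambda$.

For each $\Omega$, add a chain with output weight $1$ and all amplitudes $\tau^{-1/2}$ on the functional
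$$\zeta_\Omega=\xi_\Omega\cdot h_1-(\Lambda+1)m_\Omega+\tau\,\mathbf 1\cdot h_1 .$$
On $\Omega$ it equals $\tau\,\mathbf 1\cdot h_1>0$, and everywhere it is at most $\tau\,\mathbf 1\cdot h_1-m_\Omega$. The new chains therefore add $O(\tau)\|x\|$ to the output. For $2\le l<L$, they add $O(\tau)\|x\|^2$ to $\|h_l\|^2$ and $O(\tau)$ to $\|\delta_l\|^2$.

For fixed $x\in\Omega$ and small $\tau$, the chain of $\Omega$ is the only new chain that is active. Then $\delta_1(x)=\delta_\Omega^\star+\tau D\mathbf 1$. In addition, $\delta_1$ is bounded uniformly in $x$ and $\tau\le1$. By dominated convergence, the term $l=1$ of (2) has expectation tending to $a(g,W)$ as $\tau\to0$. This proves the upper bound.

*Step 4: the convention $\sigma'(0)=0$ is not exploited.* For all but countably many $\tau$, the second-layer pre-activations are nonzero almost everywhere. Also $h_2\ne0$ on every cone. For $3\le l<L$, subtract a small $\iota_l>0$ from every entry of $W_l$. The successor of the largest unit in each layer remains active, so no layer vanishes.

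Choosing the $\iota_l$ successively outside countable sets makes all pre-activations nonzero almost everywhere. As the $\iota_l$ tend to zero, the activation pattern at almost every input eventually agrees with the unperturbed one. Dominated convergence shows that the same bound is approached by networks that are differentiable in $\theta$ at almost every input. ∎

### A.4 Proof of Thm. 3

Since $\gamma(f)>0$, the function $f$ cannot vanish on a half-space, so Thm. 2 applies. The lower bound is then (3).

For the upper bound, let $A=(G+\iota I)^{1/2}$ with $\iota>0$. Let $W$ consist of the rows of $A^{1/2}$ and their negatives. Then $A_W=A$ almost everywhere, so $a=d\operatorname{Tr}(A^{-1}G)\le dN(f)$. Hölder's inequality gives
$$b^{L-1}\le\mathbb E[x^\top Ax]\,\|f\|_2^{2L-4}=\operatorname{Tr}(A)\,\|f\|_2^{2L-4}.$$
Finally,
$$\min_{s>0}J_L(f,sW)=\min_{s>0}\big(as^{-2}+(L-1)bs^{2/(L-1)}\big)=L(ab^{L-1})^{1/L}.$$
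Let $\iota\to0$, so that $\operatorname{Tr}A\to N(f)$. ∎

### A.5 Proof of Thm. 4

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $G(f)$. Since $j\sqrt{\lambda_j}\le N(f)$, we have $\sum_jj\lambda_j\le N(f)^2$.

Write $f=\sum_\nu f_\nu\mathrm{He}_\nu$. Differentiating the Hermite expansion gives $\lambda_j=\mathbb E(v_j\cdot\nabla f)^2=\sum_\nu\nu_jf_\nu^2$. By (1),
$$\sum_\nu w(\nu)f_\nu^2\le K_L(f)^2.\tag{6}$$
This gives the error bound. If $w(\nu)\le k$, then $\nu_j=0$ for $j>k$ and $\sum_j\nu_j\le k$. For any $s>0$, the number of such $\nu$ is at most
$$e^{sk}\prod_{j\ge1}(1-e^{-sj})^{-1}=\exp\Big(sk+\sum_{i\ge1}\frac1{i(e^{si}-1)}\Big)\le\exp\Big(sk+\frac{\pi^2}{6s}\Big).$$
Take $s=k^{-1/2}$. ∎

### A.6 Proof of Thm. 5

Clipping does not increase the absolute value of any directional derivative. Hence (6) also holds for the coefficients $\bar f_\nu$ of $\bar f$ in the same basis. By Mehler's formula, $f^{(k)}=\sum_\nu\rho^\nu\bar f_\nu\mathrm{He}_\nu$, where $\rho^\nu=\prod_j\rho_j^{\nu_j}$. Since $(1-\rho^\nu)^2\le1-\rho^\nu\le w(\nu)/k$,
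$$\|f^{(k)}-\bar f\|_2\le K_L(f)/\sqrt k.\tag{7}$$

Let $q=\min(k,d)$ and $V=(v_1,\dots,v_q)$. Then $f^{(k)}(x)=\Phi(V^\top x)$, where $\Phi$ belongs to the following class $\mathcal T$, which does not depend on $f$:
$$\Phi(z)=\mathbb E_g\,\phi\Big(\big(\rho_jz^j+\sqrt{1-\rho_j^2}\,g^j\big)_{j\le q}\Big),\qquad\phi:\mathbb R^q\to[-M,M].$$
We have $1-\rho_j^2\ge j/k$ for $j\le k$. Pinsker's inequality for two Gaussians with equal covariance shows that every $\Phi\in\mathcal T$ is $M\sqrt k$-Lipschitz.

Fix an orthonormal frame $V$. The Hermite expansion and Cauchy–Schwarz bound the Rademacher complexity of $\{\Phi(V^\top\cdot):\Phi\in\mathcal T\}$ by $M(\sum_\nu\rho^{2\nu}/n)^{1/2}$. Here
$$\sum_\nu\rho^{2\nu}=\prod_{j\le q}(1-\rho_j^2)^{-1}\le\frac{k^k}{k!}\le e^k.$$
Symmetrization, contraction, and the bounded-differences inequality [18] now apply. With probability at least $1-e^{-s}$, the empirical and population square losses differ by at most $CM^2\sqrt{(e^k+s)/n}$, uniformly over $\Phi\in\mathcal T$.

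The orthonormal frames have an $n^{-1/2}$-net in operator norm of size at most $(3\sqrt n)^{dk}$. Take a union bound with $s=t+dk\log(3\sqrt n)$. Moving $V$ to its net point changes the loss at $(x,y)$ by at most $4M^2\sqrt{k/n}\,\|x\|$. We have $\mathbb E\|x\|\le\sqrt d$. By Gaussian concentration, $\frac1n\sum_i\|x_i\|\le\sqrt d+\sqrt{2t/n}$ with probability at least $1-e^{-t}$. We may assume $t\le n$, since the theorem is otherwise trivial. Thus, for all $f$,
$$\big|\mathbb E(f^{(k)}(x)-y)^2-\widehat{\mathcal E}_k(f)\big|\le CM^2\sqrt{(dk\log n+e^k+t)/n}.$$
Use $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$, the triangle inequality in $L^2$, and (7). ∎

### A.7 Proof of Thm. 6

**Upper bound.** Consider the clipped functions $x\mapsto Q(V^\top x)$, where $V$ is any $d\times\min(k,d)$ matrix and $Q$ is a combination of Hermite polynomials of weight at most $k$. By Thm. 4, this class contains a function within $\varepsilon/2$ of $\bar f$ whenever $K_L(f)\le K$.

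For fixed $x$, the value $Q(V^\top x)$ is a polynomial of degree at most $k+1$ in at most $m=dk+e^{3\sqrt k}$ parameters. Sign classes with such a parametrization have VC dimension $O(m\log(k+1))$ [1, Thm. 8.3]. This bounds the pseudo-dimension, which clipping does not increase.

The standard pseudo-dimension covering bound and Dudley's integral give an expected uniform deviation of the square loss of at most $CM^2\sqrt{m\log(k+1)/n}$. Since $3\sqrt k\le6K/\varepsilon+3$, an approximate empirical risk minimizer has expected excess risk at most $\varepsilon^2/4$ at the stated sample size.

**Lower bound in $d$.** Let $f=u\cdot x$, with $u$ uniform on the unit sphere. By (1), $K_L(f)$ is bounded in terms of $L$ alone. Suppose $n\le d/2$, and let $u'$ be obtained from $u$ by negating its component orthogonal to the training inputs. This map preserves the posterior, and $\mathbb E\|u-u'\|^2\ge2$.

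The first Hermite coefficient of the clipping map is $P(|x^1|\le M)\ge0.99$. Hence the two clipped targets are at $L^2$ distance at least $0.99\|u-u'\|$. Every learner therefore has Bayes risk at least $0.99^2/2$.

**Exponential lower bound.** Let $2\le q\le d$. A cap of angular radius $\pi/3$ in $S^{q-1}$ has normalized measure $p\le\min(e^{-q/8},1/2)$ [2, Lemma 2.2]. By concavity of the sine, the concentric cap of radius $(1-1/q)\pi/3$ has measure at least $(1-1/q)^{q-1}p\ge p/e$.

Choose $m=\lfloor1/(2p)\rfloor$ independent uniform centers. Let $U_i$ be the $i$-th small cap with all the other large caps removed. The expected measure of $\bigcup_iU_i$ is at least $m(p/e)(1-mp)\ge1/(8e)$. Fix centers attaining this bound, and discard empty sets. The sets $U_i$ are more than $1/q$ apart in geodesic distance.

Let $z$ consist of the first $q$ coordinates of $x$. For signs $s_i$ and $0<\tau\le1$, put
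$$f_s(x)=\frac{\|z\|}{\sqrt q}\Big(2+\tau\sum_is_i\,\sigma\big(1-2q\operatorname{dist}(z/\|z\|,U_i)\big)\Big).$$
The summands have disjoint supports, each contained in its large cap. The gradient lies in a $q$-dimensional space and has norm at most $(3+2q\tau)/\sqrt q$. Thus $N(f_s)\le3+2q\tau$ and $\|f_s\|_2\le3$.

For an absolute $c>0$ we have $P(\|z\|^2\ge cq)\ge0.9$, so $\gamma(f_s)\ge\sqrt c$. By (1), $K_L(f_s)\le C_L(3+2q\tau)$.

Draw the signs uniformly, let $y=\bar f_s(x)$, and suppose $n\le1/(2p)$. Each large cap contains no training direction with probability at least $1/2$. In that case its sign is independent of the data. The event $cq\le\|z\|^2\le4q$ has probability at least $0.65$, is independent of the direction of $z$, and excludes clipping. So every learner has Bayes risk at least $c'\tau^2$, for an absolute $c'>0$.

Choose $\tau=2\varepsilon/\sqrt{c'}$ and $q=\min\{d,\lfloor K/(4C_L\tau)\rfloor\}$. For small enough $c_L$, the hypotheses give $\tau\le1$, $q\ge2$, and $K_L(f_s)\le K$. Hence $n^\star>\frac12e^{q/8}$. Together with $n^\star>d/2$, this proves the lower bound. ∎
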